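# Solving the Real-Number Markov Decision Problem in Matrix Multiplication Time with Polylogarithmic Dependence on the Discount

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that finds an exactly optimal policy of a Markov decision problem (MDP) with $m$ actions in total, arbitrary real data and discount factor $\theta<1$. For every fixed $\epsilon>0$ it takes an expected $m^{\omega+\epsilon}\log^{O(1)}\frac{2}{1-\theta}$ operations in the unit-cost real-number model, where $\omega$ is the exponent of matrix multiplication. For $n$ states with a bounded number of actions each, Ye's combinatorial interior-point method has exponent $4$ in $n$, and the best exponent in the literature is $\omega+1$. Ours matches, up to $\epsilon$, the best exponent known for evaluating a single policy. Unit cost is used in an essential way, since many short numbers are packed into one long number. The method applies to every linear program with a bounded feasible set, a known well-interior point, and one well-conditioned basis on which an optimal solution is bounded away from zero.

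## 1 Introduction

A complexity bound has meaning only after a model of computation is fixed. We use the real-number model of Blum, Shub and Smale [5], in which Ye [26] proved the first strongly polynomial bound for the MDP with a fixed discount. Each of the operations $+,-,\times,/,\le$ is exact and has unit cost. We also allow random bits, but no floor function. Throughout, $\omega>2$ is any number such that $n\times n$ matrices can be multiplied, and hence inverted, in $O(n^\omega)$ operations. One may take $\omega=2.372$ [2], and the bound $9/4$ on the exponent has been announced [20].

We consider the linear program (LP) and its dual,
$$
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ s=c-A^Ty\ge0\},\tag{1}
$$
where $A\in\mathbb R^{n\times m}$ has rank $n$.

*Approximate* solutions of (1) now cost about as much as one matrix product [13]. *Exact* solutions are much more expensive.

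- Tardos [24] and Vavasis and Ye [25] gave bounds that depend only on $A$, the latter through $\bar\chi_A=\max_B\|A_B^{-1}A\|$, where $B$ ranges over all bases.
- Dadush, Natura and Végh [9] obtain such bounds from a quadratic number of approximate solves, or a linear number for feasibility.
- Strongly polynomial algorithms for general LP were announced in 2026. The one in [23] has degree 50.

An extra factor of the dimension has a simple source. Real data may contain linearly many unrelated orders of magnitude, and an approximate solve sees only the largest one. We show that for the MDP, and for a class of LPs containing it, all the orders of magnitude can be resolved for about the price of one solve.

## 2 The Markov Decision Problem

There are $n$ states and $m$ actions. Action $j$ belongs to state $i(j)$ and has a cost $c_j$ and a transition distribution $P_j\in\mathbb R^n$. Every state has at least one action. The MDP is (1) with
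$$
A_j=e_{i(j)}-\theta P_j,\qquad b=e,\qquad 0\le\theta<1,
$$
where $e_i$ is a unit vector and $e$ is the all-ones vector. The feasible bases are the *policies*, which choose one action per state. Ye [26] observed that these bases are well conditioned although $\bar\chi_A$ is unbounded.

The table gives operation counts for an exact solution when $m=2n$. Here $L$ is of order $\log\frac{n}{1-\theta}$, and factors $n^{o(1)}$ are omitted.

| Ye [26] | Policy iteration [27, 12, 22] | Graur–Sidford–Tu [11] with [13] | General LP [23] | This paper |
|---|---|---|---|---|
| $n^4L$ | $n^{\omega+1}L/(1-\theta)$ | $n^{\omega+1}L$ | $n^{50}$ | $n^{\omega+\epsilon}L^{O(1)}$ |

For general $m$ our bound is $m^{\omega+\epsilon}L^{O(1)}$, against $m^4L$ in [26]. When $m$ is much larger than $n$, the bound $(n^2m+n^{3.5})L$ of [11] remains better. Some dependence on $\theta$ is unavoidable for methods that follow the central path [15].

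Like [26], we repeatedly eliminate actions that cannot be optimal. There may be linearly many elimination steps, so a typical step cannot afford even to read $A$. Three ideas get around this.

1. We keep only a few exact random linear measurements of the costs, in a hierarchy that is updated in batches. The next actions to eliminate are found from them by sparse recovery.
2. The measurements are taken in a scaling that grows stale. We add entropy terms to the logarithmic barrier, so that a step that raises the potential by $k$ moves the center by only about $\sqrt{mk}$ in the stale $1$-norm. About $\sqrt{mk}$ measurements then suffice, and the step costs about $(mk)^{\omega/2}$. The rises $k$ add up to about $m$, so the total is about $m^\omega$.
3. All remaining work is on numbers of $O(L)$ bits. In the unit-cost model a matrix of such numbers can be applied to a vector in nearly linear time, by packing.

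Packing is an old device (Kronecker substitution; see [16]), and the other bounds in the table do not use it. It does not speed up arithmetic on the real data, which is the purpose of the first two ideas. Without it, our algorithm would perform $m^{\omega+\epsilon}L^{O(1)}$ operations on real numbers and $m^{3+\epsilon}L^{O(1)}$ operations on $O(L)$-bit numbers. We make no claim about bit complexity.

Several other tools are borrowed. Sketches have been used for regression [21], for choosing pivots [17], and inside interior-point methods [6]. We also use layering by magnitude [25], lazy rank-one updates [14], Bregman proximal steps [7], Clarkson's reweighting [8], and the debiasing of a sparse estimate [28].

## 3 LP Theorems and Computational Tools

### 3.1 Regular linear programs

Let $M\ge m$ and $L=\lceil\log_2M\rceil$. We call (1) *$M$-regular* if the following hold.

- **(R1)** Every feasible $x$ has $e^Tx\le M$, and a feasible $\bar x\ge e/M$ is given.
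- **(R2)** There are an optimal solution $x^*$ and a basis $B$ such that $x^*_B\ge e/M$ and every column of $A_B^{-1}A$ has $1$-norm at most $M$.

The algorithm knows $M$, but not $x^*$ or $B$.

**Lemma 1** *The MDP is $M$-regular for $M=2m/(1-\theta)$, and $\bar x$ can be computed in $O(m^\omega)$ operations.*

PROOF. Adding the constraints gives $e^Tx=n/(1-\theta)$. If $P$ is column stochastic, then $(I-\theta P)^{-1}=\sum_i\theta^iP^i$ is entrywise at least $I$ and has column sums $1/(1-\theta)$. The columns of $A$ have $1$-norm at most $2$, so an optimal policy satisfies (R2). To get $\bar x$, let $P$ be the transition matrix under uniformly random actions, and split each entry of $(I-\theta P)^{-1}e$ evenly among the actions of its state. ∎

Fix $\epsilon>0$ and let $d=\lceil2/\epsilon\rceil$. Let $\Gamma=2^{\gamma L}$, where $\gamma$ is a sufficiently large integer constant. We use the following conventions.

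- Constants may depend on $d$ and $\gamma$. We assume that $m$ exceeds a suitable constant, since otherwise the bases can be enumerated.
- "poly" denotes $M^{O(1)}$ with an exponent that does not depend on $\gamma$.
- $\tilde O$ hides a factor $L^C(\log m)^{O(d)}$, where $C$ is an absolute constant.
- $\|\cdot\|$ is the $2$-norm, $X=\mathrm{diag}(x)$, and quotients of vectors are taken entrywise.

### 3.2 Layers of the optimal slack

By (R2) the optimal dual slack $s^*$ is unique and $s^*_B=0$. Let $\xi_0,\xi_1,\dots$ be independent and uniform among the multiples of $2^{-5L}$ in $[1,2)$. Starting with $S_0=\emptyset$, put
$$
\sigma_t=\max_{j\notin S_t}s^*_j,\qquad S_{t+1}=\{j:\ s^*_j\ge\xi_t\Gamma^{-4}\sigma_t\},
$$
until the first time $T\le m$ with $\sigma_T=0$. Set $S_t=S_T$ for $t>T$. Then
$$
\sigma_{t+2}\le4\Gamma^{-8}\sigma_t.\tag{2}
$$
By a union bound, with probability at least $1-3M^{-3}$,
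$$
|\Gamma^4s^*_j/\sigma_t-\xi_t|>2^{-5L}\quad\text{for all } j \text{ and all } t<T.\tag{3}
$$
Step $t$ of the algorithm will compute $S_{t+1}$. These sets do not depend on any other random choice, which will allow us to reuse sketches.

At time $t$ the indices outside $S_t$ are called *live*. Let $F_t$ be the set of feasible $x$ that vanish on $S_t$, and let $F_t^\circ$ consist of those whose live coordinates are positive. Put
$$
V_t=\{u:\ Au=0,\ u_{S_t}=0\},\qquad [h]_t=\max\{h^Tu:\ u\in V_t,\ \|u\|_1\le1\}.
$$

**Lemma 2** *Let $j$ be live at time $t$.*

1. *Some $x\in F_t$ has $x_j\ge M^{-2}$.*
2. *If $h_B=0$, then $|h_j|\le2M[h]_t$.*
3. *If $\hat s\ge0$, $[c-\hat s]_t\le\delta$, and $\hat s^Tx\le\delta$ for some $x\in F_t$, then $|\hat s_j-s^*_j|\le4M^3\delta$.*

PROOF. For $j\notin B$, let $u^j\in V_t$ have $j$th entry $1$ and all other entries outside $B$ equal to zero. Then $\|u^j_B\|_1\le M$. For part 1, take $x^*$ if $j\in B$, and $x^*+M^{-2}u^j$ otherwise. Part 2 follows from $h_j=h^Tu^j$.

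For part 3, optimality of $x^*$ gives $\hat s^T(x^*-x)\le2M\delta$. Hence $\hat s^Tx^*\le3M\delta$, and $\hat s_i\le3M^2\delta$ for $i\in B$. For $j\notin B$, use $s^*_j-\hat s_j=(c-\hat s)^Tu^j+\hat s_B^Tu^j_B$. ∎

### 3.3 Short numbers and sketches

A number is *short* if it is a multiple of $2^{-\beta}$ of magnitude at most $2^\beta$, where $\beta=O(L)$. A real number of such magnitude is rounded to a short one by bisection in $O(L)$ operations.

**Lemma 3** *A short $r\times r'$ matrix $G$, with $r,r'\le\mathrm{poly}$, can be prepared in $\tilde O(rr')$ operations so that each of the following takes $\tilde O(r+r')$ operations: multiplying $G$ by a short vector, adding an outer product of short vectors to $G$, and copying $G$.*

PROOF. Scale everything to integers. Let $W=2^{O(L)}$ exceed four times every entry that can occur in a product $Gv$. Store column $j$ as the single number $g_j=\sum_iG_{ij}W^i$. Then
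$$
\sum_jv_jg_j=\sum_i(Gv)_iW^i.
$$
The integer nearest to this number divided by $W^r$ is $(Gv)_r$. Find it by bisection, subtract its contribution, and continue. To add $uv^T$, add $v_j\sum_iu_iW^i$ to each $g_j$. ∎

A *sketch* is a matrix $\Pi$ with $R$ rows and independent uniform entries $\pm R^{-1/2}$, where $R$ is a power of $4$. For fixed $y$ and $0<\eta<1$, we have $\|\Pi y\|^2=(1\pm\eta)\|y\|^2$ except with probability $2\exp(-\eta^2R/12)$ [1]. A net argument [4] and polarization give the next two facts. Each holds with probability at least $1-M^{-5}$ when $R\ge CrL$, where $r\ge1$ and $C$ is a large constant.

- **(S1)** For a fixed matrix $G$ with at most $m+1$ columns, $\frac12\|Gh\|\le\|\Pi Gh\|\le2\|Gh\|$ for all $h$ with at most $r$ nonzero entries.
- **(S2)** For a fixed $y$ of dimension $O(m)$, $\|\Pi^T\Pi y-y\|_\infty=O(\sqrt{L/R})\,\|y\|$.

## 4 A Sketched Interior-Point Method

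### 4.1 Barriers and centers

Let $f(r)=r-1-\ln r$ and $g(r)=r\ln r-r+1$, with $g(0)=1$. Comparing derivatives shows that, for $r>0$,
$$
\min\{f(r),g(r)\}\ge\frac{(r-1)^2}{2\max\{1,r\}},\qquad g(r)\le(1+\ln\max\{1,r\})\,f(r).\tag{4}
$$

There is a barrier $\phi^\ell$ for each *level* $\ell=0,\dots,d$. Its minimizer on $F_t^\circ$ is the *center* $a^t$, and the minimum is the *potential* $\Phi^\ell_t$. We omit the level when it is clear. At level $0$,
$$
\phi^0(x)=\sum_{j:\,x_j>0}\ln(M/x_j)+\Lambda\,|\{j:x_j=0\}|,
$$
where $\Lambda$ is a large constant multiple of $L$.

Each level divides time into *blocks*, and level $0$ has the single block $[0,T]$. When a block of level $\ell\ge1$ starts, the current center of level $\ell-1$ becomes its *anchor* $p^\ell$. For that block,
$$
\phi^\ell(x)=\phi^{\ell-1}(x)+\sum_{j:\,p_j^\ell>0}g(x_j/p^\ell_j).
$$
In particular, the first center of a block is its anchor.

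On the live coordinates put $w=\sum_{i\le\ell}1/p^i$. The Bregman divergence of $\phi^\ell$ on $F_t^\circ$ is
$$
D(y\|x)=\sum_{j\text{ live}}\big(f(y_j/x_j)+w_jx_j\,g(y_j/x_j)\big).
$$

**Lemma 4** *There is $\mu=O(m\log^dm)$ with the following properties. Consider the barrier of a level-$\ell$ block that starts at time $t_0$, and any times $t_0\le t\le t'$.*

1. *For $y\in F_t$, both $\sum_{j\text{ live}}y_j/a^t_j$ and $m+w^Ty$ are at most $\mu$. Hence $a^t_j\ge1/(\mu M^2)$ for live $j$.*
2. *With $r_j=a^{t'}_j/a^t_j$,*
$$
\Phi_{t'}-\Phi_t\ \ge\ |S_{t'}\setminus S_t|+\sum_{j\notin S_{t'}}f(r_j)+\sum_{j\notin S_t}w_ja^t_j\,g(r_j).
$$
3. *For $N\ge1$, the point $z=(1-2^{-N})a^{t'}+2^{-N}a^t$ satisfies $D(z\|a^t)\le N(\Phi_{t'}-\Phi_t)$.*
4. *If $\ell\ge1$, then $\Phi^\ell_t-\Phi^\ell_{t_0}\le(2+\ln\mu)(\Phi^{\ell-1}_t-\Phi^{\ell-1}_{t_0})$.*

PROOF. We have $\nabla\phi^\ell(a^t)^T(y-a^t)=0$ for $y\in F_t$, with the gradient taken in the live coordinates. The function $\psi=\phi^\ell-\phi^0$ is convex and nonnegative, so
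$$
\sum_jy_j/a^t_j\le m+\nabla\psi(a^t)^T(y-a^t)\le m+\psi(y).
$$
Suppose $\mu_i$ bounds the left side at each level $i<\ell$. Anchors are centers, so $\psi(y)\le\sum_{i<\ell}(m+\mu_i\ln\mu_i)$ and $w^Ty\le\sum_{i<\ell}\mu_i$. Induction from $\mu_0=m$, together with Lemma 2(1), proves part 1.

For part 2, write
$$
\Phi_{t'}-\Phi_t=\phi(a^{t'})-\phi(a^t)-\nabla\phi(a^t)^T(a^{t'}-a^t)
$$
and expand by coordinates. The logarithmic term of an index in $S_{t'}\setminus S_t$ contributes $\Lambda-\ln(M/a^t_j)-1\ge1$. The other terms are the ones displayed.

Part 3 follows from part 2, convexity, and $f(2^{-N})\le N$.

For part 4, note that $\Phi^\ell_{t_0}=\Phi^{\ell-1}_{t_0}$, and evaluate $\phi^\ell$ at the level-$(\ell-1)$ center of time $t$. This gives $\Phi^\ell_t\le\Phi^{\ell-1}_t+\sum_jg(r_j)$, where the ratios $r_j$ to the anchor are at most $\mu$. Now apply (4), and part 2 at level $\ell-1$. ∎

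By (4), $|r-1|\le\sqrt{2f(r)}+2f(r)$, and the same holds for $g$. Cauchy–Schwarz and Lemma 4(1) then give, for $x,y\in F_t^\circ$,
$$
\sum_{j\text{ live}}(w_j+1/x_j)\,|y_j-x_j|\ \le\ \sqrt{2\mu D(y\|x)}+2D(y\|x).\tag{5}
$$
This form of Pinsker's inequality is the reason for the entropy terms.

The blocks of each level will subdivide those of the previous level. The *rise* of a block $[t_0,t_1]$ is $\Phi_{t_1}-\Phi_{t_0}$. Since $0\le\Phi^0_t\le m\Lambda$, Lemma 4(4) shows that the rises at any one level sum to at most $m\Theta$, where $\Theta=\Lambda(2+\ln\mu)^d$. For $\ell=1,\dots,d$ put
$$
k_\ell=\Theta\,m^{1-(\ell-1)/d},\qquad K_\ell=\Theta\,m^{1-(\ell-1)/(2d)}.
$$
Note that $K_\ell^2=\Theta mk_\ell$.

A level-$\ell$ block ends, and the next one starts, as soon as its rise exceeds $K_\ell$ or the block of level $\ell-1$ ends. Step $t$ belongs to the block with $t_0\le t<t_1$. It is *easy at level $\ell$* if $\Phi^\ell_{t+2}-\Phi^\ell_t\le k_\ell$ for the barrier of that block.

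**Lemma 5** *Level $\ell\ge1$ has $O(m^{(\ell-1)/(2d)})$ blocks, and $O(m^{(\ell-1)/d})$ steps that are not easy. At level $1$ every step is easy.*

PROOF. At most $m\Theta/K_\ell$ blocks end because of their own rise, so the first claim follows by induction. Apart from the last step of each block, at most $2m\Theta/k_\ell$ steps are not easy. Finally, $k_1=K_1=m\Theta$. ∎

### 4.2 Moving the centers

Each coordinate of $\phi$ has the form $w_jx_j\ln x_j-\ln x_j$ plus an affine function. Thus $\phi$ is self-concordant, and its local norm dominates $\|X^{-1}u\|$.

Let $\Delta$ be diagonal with $\Delta_{jj}=x_j^2/(1+w_jx_j)$ for live $j$, and zero otherwise. Let $Q$ be the orthogonal projector onto the range of $A^T$, and put $H(\Delta)=Q\Delta Q+I-Q$. The Newton step for $\phi(x)+q^Tx$, including the correction of any infeasibility, is
$$
\Delta(v-r),\qquad r=\nabla\phi(x)+q,\qquad v=H(\Delta)^{-1}Q(\Delta r+\bar x-x).\tag{6}
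$$
We compute $Q$ once and prepare a short approximation of it. We say that we *hold* $x$ if we have a short approximation of $x$, and a prepared short approximation of $H(\bar\Delta)^{-1}$ for some $\bar\Delta$ within a constant factor of $\Delta$.

**Lemma 6** *Let $x(q)$ minimize $\phi(x)+q^Tx$ on $F_t^\circ$. Let $q$ traverse $N$ consecutive segments, revealed one at a time. Suppose that $q$ and the reciprocals of the live coordinates of $x(q)$ stay bounded by $2^{O(L)}$.*

1. *If we hold the first point, and $x(q)$ traces a curve of length $\mathcal L\le\mathrm{poly}$ in the local norm, then we obtain all endpoints in $\tilde O(m(N+\mathcal L)^2)$ operations.*
2. *Suppose a segment adds $q'$ to $q$ and takes $x$ to $x'$, and let $\mathcal J=q'^T(x-x')$. Then its curve has length at most $\sqrt{\mathcal J}$, and on it no coordinate falls below $x_j/O(1+\mathcal J)$.*

PROOF. Parametrize a segment by $\alpha\in[0,1]$, and let $\nu$ be the local norm of $dx/d\alpha$. Differentiating the optimality condition gives $d(q'^Tx)/d\alpha=-\nu^2$. Hence $\int\nu\le\sqrt{\mathcal J}$. Also
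$$
D(x\|x(\alpha))+D(x(\alpha)\|x)=\alpha q'^T(x-x(\alpha))\le\mathcal J,
$$
which proves part 2.

For part 1, use short-step path following [19], increasing $\alpha$ by a small constant divided by $1+\nu$. This takes $N_1=O(N+\mathcal L)$ steps of small constant local length. After each step, $O(\log L)$ Newton iterations restore full accuracy.

The eigenvalues of $H(\Delta)$ lie between $2^{-O(L)}$ and $2^{O(L)}$. Indeed, $B$ is live, and (R2) gives $\|v\|_\infty\le M\|v_B\|_\infty$ on the range of $A^T$. So (6) is solved to short accuracy by $O(L)$ Richardson iterations, preconditioned by $H(\bar\Delta)^{-1}$. Each iteration costs $\tilde O(m)$ by Lemma 3. A logarithm is evaluated to short accuracy in $L^{O(1)}$ operations.

Reset $\bar\Delta_{jj}$ whenever $x_j$ has changed by a factor $2$ since its last reset, or since the start. The squared changes of the numbers $\ln x_j$ sum to $O(N_1)$ over all steps and coordinates. Each reset accounts for at least a constant times $1/N_1$ of this sum. So there are $O(N_1^2)$ resets. Each is a Sherman–Morrison update with rounded factors and costs $\tilde O(m)$.

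The rounding errors of these updates only add up (compare [3]). Suppose the stored matrix is $(H+\mathcal E)^{-1}$, with $\mathcal E$ tiny. An exact update gives $(H'+\mathcal E)^{-1}$. Its denominator is an eigenvalue of $(H+\mathcal E)^{-1}(H'+\mathcal E)$, so it has magnitude at least $2^{-O(L)}$. Rounding to $\beta$ bits therefore changes $\mathcal E$ by at most $2^{O(L)-\beta}$. ∎

Errors in $x$ do not accumulate, because (6) corrects them. A barrier depends only on centers of earlier levels, so it suffices to use $d+1$ decreasing precisions, each of $O(L)$ bits. Every later use of these points tolerates a relative error $2^{-O(L)}$, and we no longer distinguish them from their approximations.

The next lemma shows that a coarse estimate of the cost is enough to move in the right direction.

**Lemma 7** *Let $s\ge0$, $\kappa\ge N\ge1$ and $\lambda_i=2^i\lambda_0>0$. Let $x^0,z\in F_t^\circ$ satisfy*
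$$
D(z\|x^0)\le\kappa,\qquad\lambda_0s^Tx^0\le1,\qquad\lambda_Ns^Tz\le2.
$$
*For $i=1,\dots,N$, let $x^i$ minimize $(q^i)^Tx+D(x\|x^{i-1})$ on $F_t^\circ$. Assume that whenever $\lambda_is^Tx^{i-1}\le14\kappa$, the vector $q^i$ satisfies*
$$
|(q^i-\lambda_is)^Tu|\le\tau\sum_{j\text{ live}}(w_j+1/x^{i-1}_j)|u_j|\quad(u\in V_t),\qquad\tau=\frac{\min\{1,\sqrt{\kappa/\mu}\}}{8N}.\tag{7}
$$
*Then for all $i$,*
$$
\lambda_is^Tx^i\le7\kappa,\qquad x^i\ge z/O(\kappa),\qquad(q^i)^T(x^{i-1}-x^i)\le22\kappa.
$$
*Moreover, only $O(N^2\kappa)$ indices have $x^i_j<x^0_j/2$.*

PROOF. We use induction on $i$. The bound for $i-1$ gives $\lambda_is^Tx^{i-1}\le14\kappa$, so (7) holds. By (5), the error in (7) at $u=y-x^{i-1}$ is at most $(\kappa+D(y\|x^{i-1}))/(2N)$. Optimality of $x^i$ gives the three-point identity
$$
(q^i)^T(x^i-z)+D(z\|x^i)+D(x^i\|x^{i-1})=D(z\|x^{i-1}).
$$
Using the error bound for $y=x^i$ and for $y=z$, we obtain
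$$
\lambda_is^Tx^i+D(z\|x^i)+\tfrac12D(x^i\|x^{i-1})\le\Big(1+\frac1{2N}\Big)D(z\|x^{i-1})+\frac{3\kappa}N.
$$
Unrolling the recursion bounds the right side by $4\kappa\exp(1/2)<7\kappa$. This gives the first two claims. The third follows from the error bound for $y=x^i$.

Finally, an index with $x^i_j<x^0_j/2$ contributes at least a constant times $1/N$ to $\sum_iD(x^i\|x^{i-1})$, and this sum is at most $14N\kappa$. ∎

If $x^0$ is the center, then $x^i=x(q^1+\dots+q^i)$. Lemma 6 therefore computes all the iterates in $\tilde O(m\kappa)$ operations when $N=O(L)$.

**Lemma 8** *If the sets $S_t$ are supplied one at a time, the centers and blocks of all levels can be maintained deterministically in $\tilde O(m^\omega)$ operations in total.*

PROOF. *The first center.* At level $0$ we have $\bar x=x(1/\bar x)$. Follow $x(\alpha/\bar x)$ as $\alpha$ decreases from $1$ to $0$. The optimality condition gives $\sum_j\bar x_j/x_j\le2m$, and bounds the speed by $\min\{\sqrt m/\alpha,\mathrm{poly}\}$. So the curve has length $O(\sqrt mL)$, and Lemma 6 applies after one matrix inversion.

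*From $a^t$ to $a^{t+1}$.* Apply Lemma 7 with $s$ the indicator of $S_{t+1}\setminus S_t$, with $q^i=\lambda_is$ and $\lambda_0=1/M$, and with $N'=O(L)$ rounds. Take $z$ from Lemma 4(3) and $\kappa=N'(\Phi_{t+1}-\Phi_t)$. The last iterate $x$ has three properties:

- $s^Tx\le2^{-N'}\mathrm{poly}$;
- $x_j\ge1/\mathrm{poly}$ for $j\notin S_{t+1}$;
- $\nabla\phi(x)$ is orthogonal to $V_{t+1}$.

Subtract $\sum_{j\in S_{t+1}\setminus S_t}x_ju^j$, with $u^j$ as in Lemma 2. This gives a point of $F^\circ_{t+1}$ at which the gradient along $V_{t+1}$ is at most $2^{-N'}\mathrm{poly}$. Since $\phi$ is $M^{-2}$-strongly convex, $\|x-a^{t+1}\|\le2^{-N'}\mathrm{poly}$. For $N'$ large, we set the eliminated coordinates to zero and finish with (6). The cost is $\tilde O(m(\Phi_{t+1}-\Phi_t))$, which sums to $\tilde O(m^2)$.

*The stored inverses.* The moves above work on a scratch copy of the inverse. A new block copies the permanent inverse of the previous level, since the new entropy term changes $\Delta$ at the anchor by at most a factor $2$. Afterwards it resets coordinate $j$ when $j$ is eliminated, or when $a^t_j$ has changed by a factor $2$ since the last reset or the start of the block.

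In the second case, the elapsed time splits into $O(\log m)$ dyadic intervals. On one of them $f(r_j)$ is at least a constant times $\log^{-2}m$. By Lemma 4(2), the number of resets in a block is thus $O(\log^3m)$ times its rise. All resets together cost $\tilde O(m^2)$. ∎

### 4.3 Exact measurements of the cost

Let $p^1,\dots,p^\ell$ be relative interior points of faces taken at nondecreasing times, the last in $F_t^\circ$, where $\ell\le d+1$. For $u\in V_t$ write
$$
\hat u=(u/p^1,\dots,u/p^\ell,0,\dots,0)\in\mathbb R^{(d+1)m},
$$
with $0/0=0$. An *encoder* for these points is a linear map $E:\mathbb R^m\to\mathbb R^{(d+1)m}$ that uses only the first $\ell$ parts of its range and satisfies:

- **(E1)** $EA^T=0$.
- **(E2)** $\|Ee_j\|=O(p^\ell_j)$ for all $j$. In particular, $Ee_j=0$ for $j\in S_t$.
- **(E3)** $(Eh)^T\hat u=h^Tu$ for all $h$ and all $u\in V_t$.

Thus $Ec=Es^*$ depends only on the live entries of $s^*$. The eliminated entries cancel exactly, however large they are.

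For the anchor $p^1>0$, let $E^1h$ be the orthogonal projection of $\mathrm{diag}(p^1)h$ onto the null space of $A\,\mathrm{diag}(p^1)$. This is an encoder. The next lemma appends one more point.

**Lemma 9** *Let $E$ be an encoder with last point $p\in F_t^\circ$. Let $x\in F_{t'}^\circ$ with $t'\ge t$, and put $J=\{j:x_j<p_j/4\}$. Suppose that $\Pi$ satisfies (S1) for $G=E$ and $r=|J|+1$. Then there is an encoder $E_x$ for the sequence extended by $x$, such that for every sketch $\Pi'$,*
$$
\Pi'E_x=\Pi'E+Z\,\Pi E,\qquad\|Z\|\le2\|\Pi'\|.\tag{8}
$$
*If both sketches have at most $R$ rows and $|J|\le R$, then $Z$ is computed from the columns $J$ of $\Pi E$ and $\Pi'E$ in $O(R^\omega)$ operations.*

PROOF. Given $h$, let $v$ minimize
$$
\|\Pi E(h-v)\|^2+\|Xv\|^2
$$
over vectors supported on $J$. The minimizer is unique. Indeed, if $\Pi Ev=0$ and $Xv=0$, then $Ev=0$ and $v$ is supported on $S_{t'}\setminus S_t$, so $v=0$ by (E3) and Lemma 2(2).

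Define $E_xh=E(h-v)+\iota Xv$, where $\iota$ places a vector in the first unused part of the range. Properties (E1) and (E3) are immediate. For $h=e_j$, the minimum is at most $x_j^2$ if $j\in J$, by taking $v=e_j$. Otherwise it is $O(p_j^2)=O(x_j^2)$, by taking $v=0$. By (S1), $\|E_xe_j\|^2$ is at most four times the minimum. This proves (E2).

With $Y=\Pi E_J$, the normal equations give (8) with
$$
Z=\Pi'(\iota X-E)_J\,(Y^TY+X_{JJ}^2)^{-1}Y^T.
$$
The vector $v=(Y^TY+X_{JJ}^2)^{-1}Y^Ty$ satisfies $\|Yv\|^2+\|X_{JJ}v\|^2\le\|y\|^2$. Together with (S1), this gives the bound on $\|Z\|$. ∎

From now on $N=6\gamma L$, so that $2^N=\Gamma^6$. At the outset we draw independent sketches
$$
\Pi,\quad\Pi^*,\quad\Pi'_i,\quad\Pi''_i\qquad(i=1,\dots,N)
$$
for each level $\ell\ge1$. Each has $R_\ell=\tilde O(K_\ell)$ rows, with a hidden factor large enough for every use below.

A block of level $\ell$ has an encoder $E^\ell$ for its anchors $p^1,\dots,p^\ell$. It stores the product of every sketch of levels $\ell,\dots,d$ with $E^\ell$ and with $E^\ell c$. It also prepares short approximations of these matrices and of their transposes.

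For $\ell\ge2$, we obtain $E^\ell$ from $E^{\ell-1}$ by Lemma 9, using the sketch $\Pi$ of level $\ell-1$. Here $|J|=O(K_{\ell-1})$ by Lemma 4(2). By (8), starting the block costs
$$
\tilde O(mK_{\ell-1}^{\omega-1})\tag{9}
$$
operations. The single block of level $1$ costs $\tilde O(m^\omega)$.

### 4.4 Estimating the cost

We need a sparse approximation routine that rarely looks at all $m$ columns. It combines Frank–Wolfe steps [10] with reweighting in the manner of [8].

**Lemma 10** *Let $U$ have $R$ rows and at most $m$ columns, all of norm at most $1$. Let $1/\mathrm{poly}\le\rho\le(k+1)^{-1/2}$, where $k\ge1$. Suppose $\|y-U\zeta\|\le\rho/2$ for some $\zeta\ge0$ with $e^T\zeta\le1$ and at most $k$ nonzero entries.*

*Then, with probability $1-M^{-5}$, one can find $\hat\zeta\ge0$ with $e^T\hat\zeta\le1$, with $\tilde O(\rho^{-2})$ nonzero entries, and with $\|y-U\hat\zeta\|\le\rho$. This takes $\tilde O(\rho^{-2})$ column evaluations, $\tilde O(k)$ products with $U^T$ to short accuracy, and $\tilde O(R\rho^{-2}+km)$ further operations.*

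PROOF. Append a zero column, so that $\zeta$ becomes a probability vector with support of size at most $k'=k+1$. We maintain a convex combination $v$ of the columns, initially zero, and weights $\pi_j$, initially $1$. Let $r=y-v$, and stop when $\|r\|\le\rho$. Put
$$
\alpha_j=\frac{\max\{0,\,r^T(U_j-v)\}}{2\|r\|}\in[0,1].
$$
Moving $v$ toward $U_j$ by the fraction $\alpha_j\|r\|/2$ multiplies $\|r\|^2$ by at most $1-\alpha_j^2$. The fraction is below $1$ because $\|r\|\le\|y\|\le3/2$. Before stopping, $r^T(U\zeta-v)\ge\|r\|^2/2$, and so $\sum_j\zeta_j\alpha_j\ge\rho/4$.

Let $\eta=1/(k'\rho^2)\ge1$. An iteration does the following.

1. Draw $j$ with probability proportional to $\pi_j$.
2. With probability $1/\eta$, perform a *scan*: compute for all $i$ estimates with $\max\{0,\alpha_i-\rho/8\}\le\tilde\alpha_i\le\alpha_i$, and multiply $\pi_i$ by $1+\eta\tilde\alpha_i^2$.
3. Move $v$ toward $U_j$ as above.

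Let $\bar\zeta$ be the average of $\zeta$ and the uniform distribution on its support. Consider
$$
\Psi=\sum_i\bar\zeta_i\ln(e^T\pi/\pi_i)\ge0,
$$
which is initially at most $\ln(m+1)$. A scan raises $\ln(e^T\pi)$ by at most $\eta\,\mathbb E\alpha_j^2$. Since $\sum_i\zeta_i\tilde\alpha_i^2\ge\rho^2/64$, it raises $\sum_i\bar\zeta_i\ln\pi_i$ by at least
$$
\frac12\sum_i\bar\zeta_i\min\{1,\eta\tilde\alpha_i^2\}\ge\frac14\min\Big\{\frac1{k'},\frac{\eta\rho^2}{64}\Big\}=\frac1{256k'}.
$$
The two cases are whether or not some index of the support has $\eta\tilde\alpha_i^2\ge1$.

The expected change of $\Psi$ in an iteration is therefore at most $\mathbb E\alpha_j^2-\rho^2/256$. The values $\alpha_j^2$ of the chosen columns sum to $O(\log(2/\rho))$ over the whole run. Hence the expected number of iterations is $O(L\rho^{-2})$, and the expected number of scans is $O(kL)$.

Cut the run off at four times these bounds, and repeat it $O(L)$ times. Sampling uses prefix sums of $\pi$, rebuilt at each scan. The vector $\hat\zeta$ is assembled at the end from the recorded moves. ∎

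**Lemma 11** *Let step $t$ be easy at level $\ell$, and let $\kappa=Nk_\ell$. Suppose $x\in F_t^\circ$ and $\lambda>0$ satisfy the following conditions:*

- *they are independent of $\Pi_i'$ and $\Pi_i''$;*
- *$\lambda(s^*)^Tx\le14\kappa$ and $\lambda\le\Gamma^6/(M\sigma_t)$;*
- *the live coordinates of $x$ are at least $\Gamma^{-6}/\mathrm{poly}$, and only $O(N^2\kappa)$ of them are below $a^t_j/2$.*

*Then, with probability $1-O(M^{-5})$, a vector $q$ satisfying (7) for $\lambda s^*$ at $x$ is computed in $\tilde O(K_\ell^\omega)$ operations.*

PROOF. Extend $E^\ell$ to $E_x$ by Lemma 9. By Lemma 4(2), $|J|=O(K_\ell+N^2\kappa)=\tilde O(K_\ell)$. Compute the matrices $Z$ in (8) for $\Pi_i'$ and $\Pi_i''$, but do not multiply (8) out.

Choose $\rho^{-2}$ to be a large constant times $\kappa/\tau$. Then
$$
\rho^{-2}=O\big(N\max\{\kappa,\sqrt{\kappa\mu}\}\big)=\tilde O(K_\ell).
$$
By (E2) and (S1), the live columns of $\Pi_i'E_xX^{-1}$ have norm at most some constant $C_1/2$. Let $U$ be this matrix divided by $C_1$, with $X^{-1}$ and each factor in (8) replaced by a short approximation. By Lemma 3, a column of $U$ costs $\tilde O(K_\ell)$ and a product with $U^T$ costs $\tilde O(m)$. Put
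$$
y=\frac{\lambda\,\Pi'_iE_xc}{14\kappa C_1}.
$$

The vector $\lambda Xs^*/(14\kappa)$ is nonnegative, and its entries sum to at most $1$. Let $\zeta$ be its restriction to $S_{t+2}\setminus S_t$. This set has at most $k_\ell$ elements by Lemma 4(2). By (2), the omitted entries sum to at most $4\Gamma^{-2}$. Since $E_xc=E_xs^*$, we get $\|y-U\zeta\|\le\rho/2$.

Lemma 10 now returns $\hat\zeta$ in $\tilde O(K_\ell^2+mk_\ell)=\tilde O(K_\ell^2)$ operations. Put
$$
q'=14\kappa X^{-1}\hat\zeta,\qquad h=\lambda c-q'.
$$
Applying (S1) to the matrix $[E_x,\ E_xc]$ gives $\|E_xh\|=O(\kappa\rho)$.

Compute $\Pi_i''E_xh$ from (8), which costs $\tilde O(K_\ell^2)$ because $q'$ is sparse. Round the result and multiply it by $(\Pi_i'')^T$, using Lemma 3. By (S2), with $R_\ell\ge L\rho^{-2}$, the vector $v$ so obtained satisfies
$$
\|v-E_xh\|_\infty=O(\kappa\rho^2)\le\tau.
$$
Define $q$ on the live coordinates by $q^Tu=q'^Tu+v^T\hat u$. Its entries are bounded by $2^{O(L)}$. For $u\in V_t$, property (E3) gives
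$$
(q-\lambda s^*)^Tu=(v-E_xh)^T\hat u.
$$
Since $\|\hat u\|_1=\sum_j(w_j+1/x_j)|u_j|$, this is (7). ∎

### 4.5 Eliminating a layer

An *attempt* at step $t$ and level $\ell$ works on a scratch copy of the center $a=a^t$.

1. Extend $E^\ell$ to $E_a$ by Lemma 9, and write $\|h\|_*=\|\Pi^*E_ah\|$. From $\|c\|_*$ compute $\hat\sigma$ with $\sigma_t\le\hat\sigma\le\mathrm{poly}\cdot\sigma_t$. If $\hat\sigma=0$, report that $t=T$.
2. Let $x^0=a$ and $\lambda_i=2^i/(M\hat\sigma)$. Compute $x^1,\dots,x^N$ as in Lemma 7, taking $q^i$ from the procedure of Lemma 11.
3. Let $\hat S$ be the set of live $j$ with $x^N_j<\underline x$, where $\underline x=1/\mathrm{poly}$ is fixed below. Minimize $\|c-h\|_*$ over $h$ supported on $\hat S$, and let $\hat s$ be the positive part of the minimizer.
4. If both $\|c-\hat s\|_*$ and $\hat s^Tx^N$ are at most $\hat\sigma\Gamma^{-5}$, *accept* and return
$$
S_t\cup\{j:\ \hat s_j\ge\xi_t\Gamma^{-4}\|\hat s\|_\infty\}.
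$$

The attempt is abandoned if a matrix to be inverted is singular. It is also abandoned if it violates a bound on set sizes, magnitudes or operations that is proved for easy steps, including the bound $|\hat S|\le k_\ell$.

**Lemma 12** *An attempt costs $\tilde O(K_\ell^\omega)$ operations. Given (3), the following hold with probability $1-O(NM^{-5})$. The attempt decides correctly whether $t=T$. If it accepts, it returns $S_{t+1}$. If $t<T$ and the step is easy at level $\ell$, it accepts.*

PROOF. The cost follows from Lemmas 6, 9 and 11 and the rule for abandoning.

In item 1 we have $|J|=O(K_\ell)$, whether or not the step is easy. Let $h$ be any combination of $c$ and at most $k_\ell$ unit vectors. By (S1), $\|h\|_*$ is within a factor $2$ of $\|E_ah\|$. By (E3) and Lemma 4(1),
$$
[h]_t\le\mathrm{poly}\cdot\|h\|_*.\tag{10}
$$
Lemma 2(2), applied to $s^*$, gives $\sigma_t\le\mathrm{poly}\cdot\|c\|_*$. Conversely, (E1) and (E2) give $\|c\|_*=O(M\sigma_t)$. This justifies item 1.

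Suppose the attempt accepts. By (10) and Lemma 2(3), $|\hat s_j-s^*_j|\le\mathrm{poly}\cdot\sigma_t\Gamma^{-5}$ for all live $j$. So $\Gamma^4\hat s_j/\|\hat s\|_\infty$ differs from $\Gamma^4s^*_j/\sigma_t$ by at most $\mathrm{poly}/\Gamma<2^{-5L}$. By (3), the returned set is $S_{t+1}$.

Now suppose the step is easy. Let $\kappa=Nk_\ell$ and $z=(1-2^{-N})a^{t+2}+2^{-N}a^t$. Lemma 4(3) gives $D(z\|a^t)\le\kappa$. Also $\lambda_0(s^*)^Ta^t\le1$, and by (2),
$$
\lambda_N(s^*)^Tz\le4\Gamma^{-2}+1\le2.
$$
Hence Lemma 7 applies with $s=s^*$. Its conclusions for $x^{i-1}$ supply the hypotheses of Lemma 11 in round $i$, and $x^{i-1}$ does not depend on the sketches of that round. We conclude that
$$
(s^*)^Tx^N\le\mathrm{poly}\cdot\sigma_t\Gamma^{-6},\qquad x^N\ge z/O(\kappa).
$$

By Lemma 4(1), there is a known $\underline x=1/\mathrm{poly}$ with $x^N_j\ge\underline x$ for all $j\notin S_{t+2}$. Thus $\hat S\subseteq S_{t+2}\setminus S_t$, which has at most $k_\ell$ elements and is disjoint from $B$. Every live $j\notin\hat S$ has $s^*_j\le\mathrm{poly}\cdot\sigma_t\Gamma^{-6}$.

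Let $s'$ be the restriction of $s^*$ to $\hat S$. By (E1) and (E2), $\|c-s'\|_*\le\mathrm{poly}\cdot\sigma_t\Gamma^{-6}$. The minimizer $h$ in item 3 satisfies $\|h-s'\|_*\le2\|c-s'\|_*$. By (10) and Lemma 2(2), it is unique and
$$
\|\hat s-s'\|_\infty\le\|h-s'\|_\infty\le\mathrm{poly}\cdot\sigma_t\Gamma^{-6}.
$$
Both tests in item 4 therefore pass when $\gamma$ is large. ∎

## 5 Complexity of the Method

At step $t$, the algorithm makes attempts at levels $d,d-1,\dots,1$ until one accepts. It then updates the centers and starts any new blocks.

When an attempt reports $t=T$, the algorithm solves $A_j^Ty=c_j$ over the live $j$. It also projects its approximation of $a^T$ exactly onto $\{x:Ax=b,\ x_{S_T}=0\}$. It then checks feasibility and complementarity of this pair exactly. If the check fails, or if the run breaks down or exceeds its operation bound, it starts again with new random bits.

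**Theorem 1** *There is an absolute constant $C$ with the following property. For every fixed $\epsilon>0$, exact primal and dual optimal solutions of an $M$-regular LP with $m$ variables can be computed in an expected $O(m^{\omega+\epsilon}\log^CM)$ unit-cost operations.*

PROOF. *Correctness.* The instance and the numbers $\xi_t$ determine the sets $S_t$, and hence all blocks and centers. The encoders of level $\ell$ depend in addition only on the sketches $\Pi$ of earlier levels. They are therefore independent of all sketches of level $\ell$.

For every $t$ and $\ell$, consider the attempt started from these data, whether or not the algorithm makes it. With probability at least $1/2$, all of the following hold: condition (3), property (S1) for $\Pi$ in every block, and the conclusions of Lemma 12 for all $O(m)$ attempts. This is a union bound, and it needs no independence between steps.

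On that event, induction on $t$ shows that the algorithm computes exactly the sets $S_t$, because every step is easy at level $1$. At time $T$ the live indices contain $B$ and have $s^*_j=0$. So $y$ is the dual optimum and every point of $F_T$ is primal optimal. The projected point lies in $F_T$ by Lemma 4(1).

*Cost.* The centers cost $\tilde O(m^\omega)$ by Lemma 8. By Lemma 5, level $\ell\ge2$ has $\tilde O(m^{1+1/(2d)}/K_{\ell-1})$ blocks. By (9), they cost
$$
\tilde O(m^{2+1/(2d)}K_{\ell-1}^{\omega-2})=\tilde O(m^{\omega+1/d}).
$$

An attempt at level $\ell<d$ is made only if the step is not easy at level $\ell+1$. By Lemma 5, level $\ell$ therefore sees $O(m^{\ell/d})$ attempts. The same bound holds for $\ell=d$, since $T\le m$. As $m^{\ell/d}K_\ell^2=\tilde O(m^{2+1/d})$, these attempts cost
$$
\tilde O(m^{\ell/d}K_\ell^\omega)=\tilde O(m^{2+1/d}K_\ell^{\omega-2})=\tilde O(m^{\omega+1/d}).
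$$
Finally, $1/d\le\epsilon/2$, and the remaining factor $m^{\epsilon/2}$ absorbs $(\log m)^{O(d)}$. ∎

For the MDP, any policy that uses only actions with $s^*_j=0$ is optimal. Lemma 1 thus gives the main result.

**Theorem 2** *For every fixed $\epsilon>0$, an optimal policy and the optimal values of a real-number MDP with $m$ actions in total and discount factor $\theta<1$ can be computed in an expected*
$$
O\Big(m^{\omega+\epsilon}\log^C\frac2{1-\theta}\Big)
$$
*unit-cost operations, where $C$ is an absolute constant. The output is always correct.*

Theorem 1 also covers systems of linear inequalities with an arbitrary real right-hand side. No regularity needs to be assumed, because a random choice of $b$ provides it, as in the isolation lemma [18].

**Corollary 1** *Let $A\in\mathbb R^{n\times m}$ have rank $n$, let $c\in\mathbb R^m$, and let $\chi\ge\bar\chi_A$ be given. For every fixed $\epsilon>0$, there is an algorithm using $O(m^{\omega+\epsilon}\log^C(2\chi))$ unit-cost operations that finds a solution of $A^Ty\le c$ with probability at least $1/2$ whenever one exists. It never returns a wrong solution.*

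PROOF. Let $\delta$ be the largest power of $2$ not exceeding $1/(4m)$. Draw the entries of $\bar x$ independently and uniformly from the multiples of $\delta$ in $[1,2)$. Consider
$$
\min\{c^Tx:\ Ax=A\bar x,\ \ e^Tx+x_{m+1}=2m^2\chi+2,\ \ x\ge0,\ x_{m+1}\ge0\}.\tag{11}
$$

Suppose the system is solvable. For $x\ge0$, let $v(x)$ be the minimum of $s^Tx$ over all slacks $s=c-A^Ty\ge0$. With the other entries fixed at those of $\bar x$, the function $v$ is nondecreasing in $x_j$. Let $t_j\in[0,\infty]$ be the point from which it is constant. Since $t_j$ does not depend on $\bar x_j$, with probability at least $3/4$ no $j$ has $\bar x_j\in[t_j,t_j+\delta)$.

Let $s$ be a vertex attaining $v(\bar x)$. It vanishes on some basis $B$. For $j\in B$, the equality $s_j=0$ implies $\bar x_j\ge t_j$, and hence $\bar x_j\ge t_j+\delta$. So $s$ also attains $v(\bar x-\delta e_j)$.

Take a basic optimal solution of (1) with $b=A(\bar x-\delta e_j)$. It is complementary to $s$ and has $1$-norm at most $2m^2\chi$. Add $\delta e_j$ to it, and average over $j\in B$. The result is optimal for (11), with $x_B\ge(\delta/m)e$ and $x_{m+1}\ge1$.

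Thus (11) is $M$-regular with the basis $B\cup\{m+1\}$ and $M=O(m^2\chi)$. The optimal multiplier of its last equation is zero, so its dual optimum solves $A^Ty\le c$. Run the algorithm of Theorem 1 for three times its expected operation bound, and return $y$ only after checking it. ∎

## References

[1] D. Achlioptas, Database-friendly random projections: Johnson–Lindenstrauss with binary coins, J. Computer and System Sciences 66 (2003) 671–687.

[2] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, More asymmetry yields faster matrix multiplication, SODA 2025.

[3] E. Anand, J. van den Brand, M. Ghadiri and D. Zhang, The bit complexity of dynamic algebraic formulas and their determinants, ICALP 2024.

[4] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, A simple proof of the restricted isometry property for random matrices, Constructive Approximation 28 (2008) 253–263.

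[5] L. Blum, F. Cucker, M. Shub and S. Smale, Complexity and Real Computation (Springer, 1998).

[6] J. van den Brand, Y. T. Lee, A. Sidford and Z. Song, Solving tall dense linear programs in nearly linear time, STOC 2020.

[7] G. Chen and M. Teboulle, Convergence analysis of a proximal-like minimization algorithm using Bregman functions, SIAM J. Optimization 3 (1993) 538–543.

[8] K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488–499.

[9] D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, FOCS 2020.

[10] M. Frank and P. Wolfe, An algorithm for quadratic programming, Naval Research Logistics Quarterly 3 (1956) 95–110.

[11] A. Graur, A. Sidford and T.-W. Tu, Randomization for faster exact optimization of discounted Markov decision processes, arXiv:2606.05110 (2026).

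[12] T. D. Hansen, P. B. Miltersen and U. Zwick, Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor, J. ACM 60 (2013).

[13] S. Jiang, R. Kyng and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403 (2026).

[14] N. Karmarkar, A new polynomial-time algorithm for linear programming, Combinatorica 4 (1984) 373–395.

[15] M. Kaul and L. A. Végh, Markov decision processes have exponential straight line complexity, arXiv:2612.34243 (2026).

[16] A. Lingas and D. Sledneu, Vector convolution in $O(n)$ steps and matrix multiplication in $O(n^2)$ steps, ECCC Report TR14-039 (2014).

[17] C. Melgaard and M. Gu, Gaussian elimination with randomized complete pivoting, preprint (2015).

[18] K. Mulmuley, U. V. Vazirani and V. V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

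[19] Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming (SIAM, 1994).

[20] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint (2026).

[21] T. Sarlós, Improved approximation algorithms for large matrices via random projections, FOCS 2006.

[22] B. Scherrer, Improved and generalized upper bounds on the complexity of policy iteration, Mathematics of Operations Research 41 (2016) 758–774.

[23] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390 (2026).

[24] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Operations Research 34 (1986) 250–256.

[25] S. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming 74 (1996) 79–120.

[26] Y. Ye, A new complexity result on solving the Markov decision problem, Mathematics of Operations Research 30 (2005) 733–749.

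[27] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Mathematics of Operations Research 36 (2011) 593–603.

[28] C.-H. Zhang and S. S. Zhang, Confidence intervals for low dimensional parameters in high dimensional linear models, J. Royal Statistical Society B 76 (2014) 217–242.
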